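\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\er}{\mathsf{e}}
\newcommand{\md}{\mathsf{m}}
\newcommand{\cv}{\mathsf{v}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Order Barriers for Exactly Invariant Langevin Integrators\\
with One Evaluation per Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study integrators for Langevin dynamics which (i) evaluate the energy and the
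force at one new point per step, use energies only through their difference and
carry no auxiliary state, and (ii) preserve the Gibbs measure of every smooth
potential. Every such integrator is shown to accept or reject its trial position
and to satisfy detailed balance in position. Lower bounds on the error from
equilibrium follow, for almost every potential in an explicit family. For
overdamped dynamics the strong order is at most $3/4$, so the rate that
Bou-Rabee and Vanden-Eijnden proved for MALA is optimal in the whole class. For
inertial dynamics the local root-mean-square error cannot be $o(h^2)$, which
limits the order, in the usual local sense, to $3/2$. Here their order $1$ can
be improved: a new integrator in the class has strong order $3/2$ from
equilibrium for confining potentials with bounded second and third derivatives.
\end{abstract}

\section{Introduction}

\paragraph{Purpose of the Paper.}

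Bou-Rabee and Vanden-Eijnden \cite{BV} showed that an explicit integrator can
preserve the Gibbs measure exactly and still approximate Langevin trajectories.
They proved strong order $3/4$ for the Metropolis-adjusted Langevin algorithm
(MALA), and order $1$ for its inertial counterpart (MAGLA). Both methods compute
the energy and the force at one new configuration per step. This paper asks how
accurate an exactly invariant integrator of that cost can be. Within the class
specified in Definition~\ref{def}, the answer has three parts.
\begin{description}
\item[(i)] An accept--reject step and detailed balance in position are forced.
\item[(ii)] For overdamped dynamics the best strong order is $3/4$.
\item[(iii)] For inertial dynamics the best order, defined through local errors,
is $3/2$. It is attained by a modification of the momentum flip.
\end{description}

\paragraph{Motivation.}

In molecular dynamics the cost of a step is essentially the number of
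configurations at which the force field is evaluated. If invariance is not
required, one evaluation per step gives strong order $1$ for overdamped dynamics
(Euler--Maruyama) and order $2$ for inertial dynamics (see \cite{SZ}). The
Metropolized methods of \cite{BV} are less accurate, and the remedies known to us
for their rejections include
\begin{itemize}
\item proposals that use third derivatives of the potential \cite{FS,DRVZ};
\item further evaluations after a rejection \cite{CS};
\item an additional variable carried from step to step \cite{Ne}; and
\item rejection sampling of paths, with a random number of evaluations \cite{CCRZ}.
\end{itemize}
Each of these uses something beyond one evaluation and the current state. One
might hope to gain as much from a better proposal, a nonreversible acceptance
rule, or a correction of an entirely different kind. Deciding this requires a
lower bound that assumes nothing about the formulas defining the method.

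\paragraph{Organization of the Paper.}

The results are stated and compared with earlier work in \S\ref{sec:main}. The
arguments common to both dynamics are in \S\ref{sec:structure}. The overdamped
case is treated in \S\ref{sec:over} and the inertial case in \S\ref{sec:inert}.
Limitations are discussed in \S\ref{sec:concl}, and four routine lemmas are
proved in \S\ref{sec:routine}.

\section{Main Results}\label{sec:main}

\subsection{Exact Single-Evaluation Integrators}

Temperature, masses and the time horizon are set to one, and the friction
$\gamma>0$ is fixed. The overdamped and inertial equations for a potential $U$ on
$\R^n$ are
\begin{gather}
dY=-\nabla U(Y)\,dt+\sqrt2\,dW, \label{over}\\
Y=(Q,P),\qquad dQ=P\,dt,\qquad dP=-\nabla U(Q)\,dt-\gamma P\,dt+\sqrt{2\gamma}\,dW.
\label{inert}
\end{gather}
Their Gibbs measures, both denoted by $\mu$, have densities proportional to
$e^{-U(x)}$ and $e^{-U(x)-|p|^2/2}$. A state is written $(x,p)$, and $p$ is to be
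omitted for \eqref{over}. Let $\cU$ be the set of potentials $|x|^2/2+V(x)$ with
$V$ smooth and bounded together with each of its derivatives. Up to an additive
constant, they satisfy Assumption~4.1 of \cite{BV}.

The random input $\omega$ of a step consists of the increments of $W$ over the
whole time step and any other random variables. The inputs of different steps
are i.i.d.\ and independent of the initial state, and their law does not depend
on $U$.

\begin{definition}\label{def}
Fix $n$ and the step size $h\le1$. A \emph{single-evaluation integrator} is a
pair of Borel maps $\Psi,\Gamma$, not depending on $U$, which define a trial
position $y$ and a new state $(x',p')$ by
\begin{equation}\label{scheme}
y=\Psi\big(x,p,\nabla U(x),\omega\big),\qquad
(x',p')=\Gamma\big(x,p,\nabla U(x),\nabla U(y),U(y)-U(x),\omega\big).
\end{equation}
It is \emph{exact} if it preserves $\mu$ for every $U\in\cU$.
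\end{definition}

MALA, its truncated version MALTA, and the St\"ormer--Verlet MAGLA of \cite{BV}
are exact single-evaluation integrators. So are random walk Metropolis and
Horowitz's method \cite{Ho}. The maps may be discontinuous and may depend
arbitrarily on $n$ and $h$. The trial position need not have a density, and $x'$
is allowed to be any point.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let an exact single-evaluation integrator be started from $\mu$, with $U\in\cU$.
Then $x'\in\{x,y\}$ almost surely, and $(x,x')$ has the same law as $(x',x)$. In
particular, for \eqref{over} the chain is reversible.
\end{theorem}

The closest result in spirit that we know is Tupper's non-existence theorem for
deterministic integrators that conserve energy and volume for all Hamiltonians
\cite{Tu}.

\paragraph{Errors.}

The chain $X_k$ always starts from $X_0=Y(0)\sim\mu$. For a given potential, let
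$\|z\|=(n^{-1}\E|z|^2)^{1/2}$ be the root mean square per degree of freedom. The
local error, the local mean deviation and the global error are
\[
\er=\|X_1-Y(h)\|,\qquad \md=\big\|\E[X_1-Y(h)\mid X_0]\big\|,\qquad
\cE=\max_{kh\le1}\|X_k-Y(kh)\|.
\]
For \eqref{inert}, write $\er^2=\er_q^2+\er_p^2$ for the position and momentum
parts. The standard local conditions for order $r$ are $\er=O(h^{r+1/2})$ and
$\md=O(h^{r+1})$; they imply $\cE=O(h^r)$ \cite{MT}. The rates in \cite{BV} are
obtained in this way.

\paragraph{Test Potentials.}

An integrator can be tailored to any one potential, so a lower bound must involve
a family. As in average-case analysis \cite{Ri}, we use a random one. Let
$\varphi(t)=(\cos t,\sin t,\cos2t,\sin2t)$ and
\begin{equation}\label{family}
U_a(x)=\sum_{i=1}^n\Big(\tfrac12x_i^2+\langle a_i,\varphi(x_i)\rangle\Big),
\qquad a=(a_1,\dots,a_n)\in\R^{4n}.
\end{equation}
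The $a_i$ are independent copies of $G-\varphi(G')$, where $G\in\R^4$ and
$G'\in\R$ are independent standard Gaussians. The law of $a$ is equivalent to
Lebesgue measure. Statements about almost every $a$ therefore include arbitrarily
small perturbations of the harmonic potential.

\subsection{Overdamped Langevin}

\paragraph{Earlier Work.}

The sharpness of the order $3/4$ for MALA itself was observed numerically in
\cite{BV,FS}. Fathi and Stoltz \cite{FS} reached order $1$ with a proposal
containing $D^2U$ and $\nabla\Delta U$. For sampling, the step size $n^{-1/3}$ is
known to be the right one for MALA \cite{RR} and for locally balanced proposals
\cite{VLZ} on smooth product measures. Stronger lower bounds hold for MALA when
only the Hessian is controlled \cite{Ch,LST}. All of these results concern
specified proposals and acceptance rules.

\paragraph{Main Result I: The Barrier $3/4$.}

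\begin{theorem}[Overdamped Barrier]\label{thm:over}
For every $\varepsilon>0$ there is $c>0$ with the following property. For all $n$,
all $h\le c$ and every exact single-evaluation integrator for \eqref{over}, each of
the following holds for $U_a$ with probability at least $1-\varepsilon$.
\begin{description}
\item[A)] $\er\ge c\,h^{1/2}\min\{1,(nh^3)^{1/4}\}$.
\item[B)] $\cE\ge c\,\min\{h^{1/2},(nh^3)^{1/4}\}/\log(2n)$.
\item[C)] The spectral gap of the chain is at most $c^{-1}n^{-1/3}$. This part
holds for every $h$.
\end{description}
In particular, for fixed $n$ and any sequence of such integrators with $h\to0$,
\[
\limsup h^{-3/4}\,\cE>0\qquad\text{for almost every }a.
\]
\end{theorem}

MALA attains (A) up to a constant, in both $n$ and $h$ (Remark~\ref{rem:mala}).
Part (C) shows that no method in the class improves on the $n^{1/3}$ scaling of
MALA.

\subsection{Inertial Langevin}

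\paragraph{Earlier Work.}

MAGLA rejects with probability of order $h^3$ and then reverses the momentum, so
the flips contribute a local error of order $h^{3/2}$. Their frequency can be
reduced by further evaluations \cite{So,CS}, and they can be made to cluster in
time \cite{Ne}. The next theorem says that with one evaluation their effect on the
momentum can be reduced only at the expense of the position.

\paragraph{Main Result II: The Barrier $3/2$.}

\begin{theorem}[Inertial Barrier]\label{thm:inert}
For every $\varepsilon>0$ there is $c>0$ such that (A) and (B) hold whenever
$nh^6\le c$, for every exact single-evaluation integrator for \eqref{inert}
applied to $U_a$.
\begin{description}
\item[A)] If the numbers $\alpha_q\le c$ and $\alpha_p$ satisfy
$\PP(\er_q\le\alpha_qh,\ \er_p\le\alpha_p)\ge\varepsilon$, then
\[
\alpha_p(\alpha_q+\alpha_p)\ge c\sqrt n\,h^3 .
\]
\item[B)] With probability at least $1-\varepsilon$,
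$\er\ge c\min\{h,\,n^{1/4}h^2\}$.
\item[C)] Fix $n$ and a sequence of such integrators with $h\to0$. For almost every
$a$ we have $\limsup h^{-2}\er>0$, and $\md=O(h^{5/2})$ implies
$\limsup h^{-3/2}\cE>0$.
\end{description}
\end{theorem}

Thus the local conditions for order $r$ fail for every $r>3/2$. In contrast to
Theorem~\ref{thm:over}, the bound on the global error uses a hypothesis on $\md$.

\paragraph{The Soft-Flip Integrator.}

A Verlet step of length $\tau$ from $(x,w)$, and its energy error, are
\begin{equation}\label{verlet}
\begin{gathered}
y=x+\tau w-\tfrac{\tau^2}2\nabla U(x),\qquad
w^*=w-\tfrac\tau2\big(\nabla U(x)+\nabla U(y)\big),\\
\Delta=U(y)-U(x)+\tfrac12|w^*|^2-\tfrac12|w|^2 .
\end{gathered}
\end{equation}
Choose a parameter $\rho\in(0,1]$ and set
\[
\tau^2=\frac{2(\gamma h-1+e^{-\gamma h})}{\gamma^2},\qquad
\lambda=\frac{1-e^{-\gamma h}}{\gamma\tau},\qquad
\theta(t)=\frac\pi2\Big(1-\frac t\rho\Big)_+ .
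\]
Then $0<\tau\le h$ and $0<\lambda<1$. Draw a standard Gaussian $g\in\R^n$ and a
standard exponential $\zeta$, independent of each other and of $W$. A step from
$(x,p)$ is as follows.
\begin{enumerate}
\item Let $d\hat P=-\gamma\hat P\,dt+\sqrt{2\gamma}\,dW$ with $\hat P(0)=p$, and
put $v=\tau^{-1}\int_0^h\hat P\,dt$. Only the Gaussian pair $(v,\hat P(h))$ is
needed.
\item Rotate: $w=v\cos\theta(\zeta)+g\sin\theta(\zeta)$ and
$z=-v\sin\theta(\zeta)+g\cos\theta(\zeta)$.
\item Compute \eqref{verlet}. Put $(x',w',\zeta')=(y,w^*,\zeta-\Delta)$ if
$\zeta>\Delta$, and $(x',w',\zeta')=(x,-w,\zeta)$ otherwise.
\item Rotate back with the new angle:
$v'=w'\cos\theta(\zeta')-z\sin\theta(\zeta')$. Put
$p'=\hat P(h)+\lambda(v'-v)$.
\end{enumerate}

A rejection requires $\zeta$ to be very small. In that case step 2 has almost
exchanged the momentum with the dummy variable $g$, so it is mainly $g$ that gets
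reversed. The update of $\zeta$ in step 3 is the one used by Neal \cite{Ne}, but
here $\zeta$ is discarded after each step. A related effect occurs in
discontinuous Hamiltonian Monte Carlo \cite{NDL}, where a momentum is reversed
only when it is too small to pay for the move.

\paragraph{Main Result III: The Barrier is Attained.}

For a separable potential $U(x)=\sum_iu_i(x_i)$ in $\cU$, let
$K_i=1+\sup|u_i''|+\sup|u_i'''|$. Call $U$ \emph{$R$-moderate} if
$n^{-1}\sum_ie^{K_i}\le R$. By Markov's inequality, $U_a$ is $R$-moderate with
probability at least $1-C/R$, where $C$ does not depend on $n$.

\begin{theorem}[Soft-Flip Accuracy from Equilibrium]\label{thm:soft}
The soft-flip integrator is an exact single-evaluation integrator.
\begin{description}
\item[A)] For every smooth $U$ with $e^{-U}$ integrable it preserves $\mu$, and its
law converges to $\mu$ in total variation from almost every initial state.
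\item[B)] Let $U$ be $R$-moderate and $s:=\sqrt n\,h^3\le\rho\le1$. With
$C=C(R,\gamma)$,
\[
\er_q\le C\sqrt\rho\,h,\qquad \er_p\le C\big(\sqrt\rho\,h+s/\sqrt\rho\,\big),
\qquad \md\le C(\rho h+s+h^{5/2}).
\]
In particular, if $nh^4\le1$ and $\rho=\sqrt n\,h^2$, then $\er\le Cn^{1/4}h^2$.
\item[C)] Fix $n$ and any smooth $U$ with bounded second and third derivatives
whose Gibbs measure has finite moments of all orders. With $\rho=\sqrt n\,h^2$,
\[
\er=O(h^2),\qquad \md=O(h^{5/2}),\qquad \cE=O(h^{3/2}).
\]
\end{description}
\end{theorem}

Part (B) matches Theorem~\ref{thm:inert}(B) in both $n$ and $h$ when $nh^4\le1$.
It also attains the trade-off in Theorem~\ref{thm:inert}(A) for
$s\le\rho\le\min\{1,\sqrt n\,h^2\}$.

\section{Structure of Exact Integrators}\label{sec:structure}

\subsection{Preliminaries}

If $U$ is $R$-moderate, then $\nabla U$ is Lipschitz with constant at most
$\log(Rn)$. Bounding the density of a standard Gaussian $g\in\R^n$ by its maximum
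gives, for all $z\in\R^n$ and $\kappa>0$,
\begin{equation}\label{smallball}
\PP(|g-z|\le\kappa\sqrt n)\le\min\{1,(e\kappa^2)^{n/2}\}\le2\kappa .
\end{equation}
The following three lemmas are proved in \S\ref{sec:routine}.

\begin{lemma}[Estimates on Solutions]\label{lem:sol}
Let $U$ be $R$-moderate. With constants independent of $n$ and $h$:
\begin{description}
\item[A)] $\E(|\nabla U(x)|^2/n)^k\le C_k$ for every integer $k\ge1$;
\item[B)] for \eqref{over} and $kh\le1$,
$\big\|\int_0^{kh}\nabla U(Y)\,dt-h\sum_{j<k}\nabla U(Y(jh))\big\|\le Ch\sqrt{kh}$;
\item[C)] for \eqref{inert} and $t,t'\in[0,h]$,
$\E(|P(t)-P(t')|^2/n)^6\le Ch^6$.
\end{description}
\end{lemma}

\begin{lemma}[Verlet Energy Error]\label{lem:energy}
Let $U$ be $R$-moderate and $\sqrt n\,\tau^3\le1$. If $(x,w)$ has the inertial
Gibbs law, then $(\E|\Delta|^k)^{1/k}\le C(k,R)\sqrt n\,\tau^3$ for every $k\ge2$.
\end{lemma}

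\begin{lemma}[Local and Global Errors]\label{lem:global}
Let $\nabla U$ be $L$-Lipschitz and let the integrator for \eqref{inert} preserve
$\mu$. With $C=C(L,\gamma)$, for all $k$ with $kh\le1$,
\[
C^{-1}\big(\sqrt{k(\er^2-\md^2)}-k\,\md\big)\le\cE\le
C\big(h^{-1/2}\er+h^{-1}\md\big).
\]
\end{lemma}

\subsection{Virtual Steps and Rigidity}

Fix an exact single-evaluation integrator and $U\in\cU$, and let $(x,p)\sim\mu$.
For $b\in\R$, the \emph{virtual step} $(x^b,p^b)$ is the output of \eqref{scheme}
when the argument $U(y)-U(x)$ is increased by $b\one_{\{y\ne x\}}$ and everything
else is left unchanged. Put
\[
A^b=\one_{\{x^b\ne x\}},\qquad y^b=x+y-x^b .
\]
For the true step $b=0$ we write $x',y',p',A$. Thus $y'$ is the member of the pair
$\{x,y\}$ that was not selected.

The next lemma shows that exactness constrains the virtual steps as well. The
reason is that $U$ can be raised near one point without changing the force there.

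\begin{lemma}[Balance of Virtual Steps]\label{lem:virtual}\leavevmode
\begin{description}
\item[A)] For every $b$, $x^b\in\{x,y\}$ almost surely.
\item[B)] For every bounded Borel $F$, the following does not depend on $b$:
\[
I_b(F)=\E\big[e^{-b}A^{-b}F(y,x,p^{-b})+(1-A^b)F(x,y,p^b)\big].
\]
\end{description}
\end{lemma}

\begin{proof}
Let $\Xi\subset\R$ be finite, and let $\pi_z$ be a probability on $\Xi$ that
depends continuously on $z\in\R^n$. Tile $\R^n$ by cubes of side $1/j$, with a
uniformly random offset. Give each cube $D$ an independent mark $m_D$ whose law is
$\pi$ at the centre of $D$. Write $m(z)$ for the mark of the cube containing $z$.
Let $\chi_D$ be translates of one smooth function with values in $[0,1]$,
supported in $D$, and equal to $1$ on an open core of relative volume $1-1/j$.
Every realization of
\[
U_j=U+\sum_Dm_D\chi_D
\]
belongs to $\cU$. Let $(\hat x,\hat p)$ be the step for $U_j$ from $(x,p)$. For
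bounded Borel $f$, exactness gives, for each tiling and each choice of marks,
\[
\E\Big[e^{-(U_j-U)(x)}\big(f(\hat x,\hat p,m(\hat x))-f(x,p,m(x))\big)\Big]=0 .
\]
Average over tilings and marks, and let $j\to\infty$ with $(x,p,\omega)$ fixed.
With probability tending to one, $x$ and $y$ lie in cores. The step for $U_j$ then
has trial position $y$, and it is the virtual step with offset $B=m(y)-m(x)$. The
points $x$, $y$ and $x^b$, $b\in\Xi-\Xi$, form a finite set, whose distinct
elements lie in distinct cubes for large $j$. By dominated convergence,
\begin{equation}\label{marks}
\E\Big[e^{-m(x)}\big(f(x^B,p^B,m(x^B))-f(x,p,m(x))\big)\Big]=0,
\end{equation}
where now, given $(x,p,\omega)$, distinct points $z$ carry independent marks with
laws $\pi_z$.

\textbf{A)} Take $\pi_z$ uniform on $\{0,b,N\}$ with $N>|b|$, and
$f=\one_{\{m=N\}}$. Suppose $x^b\notin\{x,y\}$. With conditional probability at
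least $1/27$ we have $m(x)=0$ and $m(x^b)=N$, and also $m(y)=b$ if $y\neq x$. Hence
\eqref{marks} gives $\PP(x^b\notin\{x,y\})\le27e^{-N}$. Let $N\to\infty$.

\textbf{B)} Let $b\ne0$ and $\Xi=\{0,b\}$. Take $\pi_z(b)=k(z)$, where $k$ is
continuous with values in $[0,1/2]$, and
\[
f(z,p,m)=G(z,p)\,\one_{\{m=0\}}/(1-k(z))
\]
with $G$ bounded. Put $F(x,y,p)=G(x,p)k(y)$. Summing over the values of $m(x)$ and
$m(y)$, the integrand of \eqref{marks} has conditional mean
\[
G(x',p')-G(x,p)-F(x',y',p')+e^{-b}A^{-b}F(y,x,p^{-b})+(1-A^b)F(x,y,p^b).
\]
This formula also holds when $y=x$. The first two terms cancel in expectation by
exactness for $U$, so $I_b(F)=I_0(F)$. Products of this form determine a finite
measure, so the identity holds for all $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
The first claim is Lemma~\ref{lem:virtual}(A). For $F=F(x,y)$, part (B) says that
\[
J_b(F)=\E\big[A^bF(x,y)-e^{-b}A^{-b}F(y,x)\big]
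\]
does not depend on $b$. With $F^T(x,y)=F(y,x)$, the definition gives
$J_b(F^T)=-e^{-b}J_{-b}(F)$. Thus $J_0(F^T)=-e^{-b}J_0(F)$ for all $b$, which
forces $J_0(F)=0$. This is the second claim.
\end{proof}

We shall use one more consequence. For bounded $F$, let
$\Lambda^b=(2A^b-1)F(x^b,y^b,p^b)$. If $K=K(x,y)$ is bounded and symmetric, then
$I_b(KF)=\E[K(e^{-b}A^{-b}\Lambda^{-b}-(1-A^b)\Lambda^b)]$. Rearranging
$I_b(KF)=I_{-b}(KF)$ yields
\begin{equation}\label{response}
\E\big[K(\Lambda^{-b}-\Lambda^b)\big]
=\E\Big[K\big((1-e^{-b})A^{-b}\Lambda^{-b}+(e^b-1)A^b\Lambda^b\big)\Big].
\end{equation}
If $A\Lambda$ is usually $1$, the right side is of order $b$. The output must then
respond to a change in the energy difference.

\subsection{A Coefficient That the Forces Do Not Reveal}

From now on $U=U_a$. The symbols $\E$ and $\PP$ include the average over $a$,
whereas $\|\cdot\|$ and the errors remain conditional on $a$. Let
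$\Phi(x)=(\varphi(x_1),\dots,\varphi(x_n))$. Because $|\Phi|$ is constant,
\[
\exp\big(-\tfrac12|x|^2-\tfrac12|a+\Phi(x)|^2\big)\propto
e^{-|a|^2/2}e^{-U_a(x)} .
\]
This density has the prescribed marginal in $a$, and its conditional law in $x$ is
Gibbs. Hence $x$, $a+\Phi(x)$, $p$ and $\omega$ are independent, and the first
three are standard Gaussian.

For $x,y\in\R^n$, project $\Phi(y)-\Phi(x)$ orthogonally onto the orthogonal
complement of the vectors $\partial_i\Phi(x),\partial_i\Phi(y)$, $1\le i\le n$.
Let $\sigma=\sigma(x,y)$ be the length of the projection. When $\sigma>0$, let
$\nu=\nu(x,y)$ be its unit direction, and set
\[
V(\cdot)=\langle\nu,\Phi(\cdot)\rangle,\qquad
Z=Z(a,x,y)=\langle\nu,a+\Phi(x)\rangle .
\]
Exchanging $x$ and $y$ preserves $\sigma$ and reverses $\nu$. By construction,
\begin{equation}\label{hidden}
\nabla V(x)=\nabla V(y)=0,\qquad V(y)-V(x)=\sigma,\qquad
Z(a,x,y)+Z(a,y,x)=-\sigma .
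\end{equation}
Therefore, when $y$ is the trial position, the step for $a+t\nu$ with the same
$(x,p,\omega)$ is the virtual step for $a$ with $b=t\sigma$. When $\sigma=0$ we put
$\nu=0$ and $Z=0$.

\begin{lemma}[Hidden Coefficient]\label{lem:hidden}\leavevmode
\begin{description}
\item[A)] $\sigma^2\ge\frac{16}5\sum_i\sin^6\big((y_i-x_i)/2\big)$.
\item[B)] $|\nabla V(z)|\le C|z-x|\,|z-y|$ for all $z$, with an absolute constant
$C$.
\item[C)] Let $y$ be the trial position, and let $\cF$ be generated by
$(x,p,\omega,y,a-Z\nu)$. On $\{\sigma>0\}$, the law of $Z$ given $\cF$ is standard
Gaussian.
\end{description}
\end{lemma}

\begin{proof}
The projection acts separately on the $n$ blocks $\R^4$.

\textbf{A)} Let $u=(y_i-x_i)/2$ and $m=(x_i+y_i)/2$. The function
\[
t\mapsto\cos u\,\sin2(t-m)-2\cos2u\,\sin(t-m)
\]
has the form $\langle k,\varphi(t)\rangle$ with $|k|^2\le5$. Its derivative vanishes
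at $x_i$ and $y_i$, and its increment between them is $4\sin^3u$. So the $i$th
block of the projection has length at least $4|\sin u|^3/\sqrt5$.

\textbf{B)} If $x_i=y_i$, the block $\nu_i$ vanishes. Otherwise $\partial_iV$ is a
function of $z_i$ with zeros at $x_i$ and $y_i$, and its second derivative is at
most $C|\nu_i|$ in modulus. Hence
$|\partial_iV(z)|\le C|\nu_i|\,|z_i-x_i|\,|z_i-y_i|$.

\textbf{C)} The force at $x$ depends on $G=a+\Phi(x)$ only through its component
$G_1$ in the span of the $\partial_i\Phi(x)$. Given $(x,p,\omega,G_1)$, the vectors
$y$ and $\nu$ are fixed, and $G-G_1$ is standard Gaussian in a subspace containing
$\nu$. Thus $Z=\langle\nu,G\rangle$ is conditionally standard Gaussian and
independent of $G-Z\nu$.
\end{proof}

Let $\tilde Z$ be an independent standard Gaussian, and put
$\tilde a=a+(\tilde Z-Z)\nu$. A tilde will mark any quantity computed with
$\tilde a$ in place of $a$ and with the same $(x,p,\omega)$. By part (C), $a$ and
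$\tilde a$ are i.i.d.\ given $\cF$. In particular, $(\tilde a,x,p,\omega)$ has the
same law as $(a,x,p,\omega)$. The two steps have the same trial position.

\subsection{Forced Sensitivity}

Both barriers are proved by contradiction along a sequence of integrators. In the
next lemma, everything except $\varepsilon$ may vary along the sequence, including
the dimension. A set $S$ of triples is identified with the event
$\{(a,x,y)\in S\}$, and $\tilde S$ is the event $\{(\tilde a,x,y)\in S\}$.

\begin{lemma}[Forced Sensitivity]\label{lem:key}
Consider a sequence of exact single-evaluation integrators, with numbers
$\ell\to0$, standard Gaussian vectors $g\in\R^n$ determined by $(p,\omega)$, Borel
sets $\cB$ with $\PP(a\in\cB)\ge\varepsilon$, Borel sets $S_1$ of triples, and Borel
functions $|F|\le1$. Put $\Lambda=(2A-1)F(x',y',p')$. Assume that
\begin{description}
\item[(i)] $\one_{\{a\in\cB\}}\,|x'-x-\ell g|/(\ell\sqrt n)\to0$ in probability;
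\item[(ii)] $\PP(a\in\cB,\ A\Lambda\ne1)\to0$;
\item[(iii)] $\limsup\PP(a\in\cB,\ (a,x,y)\notin S_1)\le\varepsilon/10$.
\end{description}
Then there are $c,M>0$, depending only on $\varepsilon$, and sets
$S\subset S_1\cap\{a\in\cB,\ \sigma>0,\ |Z|\le M\}$ such that, far enough along the
sequence,
\[
\E\big[\one_{S\cap\tilde S}\,|\Lambda-\tilde\Lambda|\big]\ge c\sqrt n\,\ell^3 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the size of $\sigma$.} Choose $\kappa>0$ with
$\PP(|g_1|\notin[2\kappa,1/\kappa])\le\varepsilon/40$. By Markov's inequality,
outside an event of probability $\varepsilon/10$, at least $3n/4$ indices satisfy
$|g_i|\in[2\kappa,1/\kappa]$. By (i) and (ii), on $\{a\in\cB\}$ and outside an event
of probability $o(1)$, we have $x'=y$ and at least $3n/4$ indices satisfy
$|y_i-x_i-\ell g_i|\le\kappa\ell$. For small $\ell$, at least $n/2$ indices then
satisfy $\kappa\ell\le|y_i-x_i|\le\pi$. Lemma~\ref{lem:hidden}(A) gives
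\[
\sigma\ge s_0:=(\kappa/\pi)^3\sqrt n\,\ell^3 .
\]

\emph{Step 2: a symmetric set.} Choose $M$ with
$\PP(|\tilde Z|>M)\le\varepsilon/10$, and let
\[
S_0=S_1\cap\{a\in\cB,\ \sigma\ge s_0,\ |Z|\le M\}.
\]
Then $\PP(a\in\cB,\ (a,x,y)\notin S_0)\le3\varepsilon/10+o(1)$. The same bound holds
with $(a,y,x)$ in place of $(a,x,y)$. Indeed, by (ii) we may restrict to $\{A=1\}$,
where Theorem~\ref{thm:rigid} allows $x$ and $y$ to be exchanged. Let $S$ consist
of the triples for which both $(a,x,y)$ and $(a,y,x)$ lie in $S_0$. Eventually
$\PP(S)\ge\varepsilon/3$. By \eqref{hidden}, $s_0\le\sigma\le2M$ on $S$.

\emph{Step 3: the response identity.} For fixed $a$ and $b>0$, use \eqref{response}
with
\[
K(x,y)=s_0\sigma^{-2}\,\one_S(a+t\nu,x,y)\,\one_S(a-t\nu,x,y),\qquad t=b/\sigma,
\]
and $K=0$ where $\sigma=0$. This function is bounded and symmetric, and it vanishes
unless $t\le M$ and $b\le2M^2$. Integrate over $a$ and $b$, and substitute
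$b=\sigma t$. Marking by $\pm$ the quantities computed with $a\pm t\nu$, we obtain
\begin{multline}\label{integrated}
\E\int_0^\infty\frac{s_0}\sigma\one_{S^+\cap S^-}(\Lambda^--\Lambda^+)\,dt\\
=\E\int_0^\infty\one_{S^+\cap S^-}
\Big(s_0\frac{1-e^{-\sigma t}}\sigma A^-\Lambda^-
+s_0\frac{e^{\sigma t}-1}\sigma A^+\Lambda^+\Big)dt .
\end{multline}
Condition on $\cF$ and change variables from $(Z,t)$ to $(z_+,z_-)=(Z+t,Z-t)$. If
$\phi$ is the standard Gaussian density, the measure of integration becomes
$\frac12\phi(\frac{z_++z_-}2)\,dz_+dz_-$ on $\{z_+>z_-\}$. The integrands vanish
outside $[-M,M]^2$. On that square this density is comparable to
$\phi(z_+)\phi(z_-)$, the density of $(Z,\tilde Z)$.

On the left of \eqref{integrated}, $s_0/\sigma\le1$. On the right, both
coefficients lie between $c_1s_0t$ and $C_1s_0$, and
$A\Lambda\ge1-2\one_{\{A\Lambda\ne1\}}$. With constants depending only on $M$, it
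follows that
\[
\E\big[\one_{S\cap\tilde S}|\Lambda-\tilde\Lambda|\big]\ge
s_0\Big(c_2\,\E\big[\one_{S\cap\tilde S}|Z-\tilde Z|\big]
-C_2\,\PP(S,\ A\Lambda\ne1)\Big).
\]
The last probability tends to zero by (ii). To bound the other term, let
$q=\PP(S\mid\cF)$. Since $\phi\le1/2$, the event
$S\cap\tilde S\cap\{|Z-\tilde Z|\ge q/2\}$ has conditional probability at least
$q(q-q/2)$. Hence
\[
\E\big[\one_{S\cap\tilde S}|Z-\tilde Z|\big]\ge\tfrac14\E q^3\ge
\tfrac14(\varepsilon/3)^3,
\]
which completes the proof.
\end{proof}

\section{Overdamped Langevin}\label{sec:over}

A large local error does not by itself imply a large global error, since later
steps might correct it. We show that part of the Brownian increment cannot be
recovered from the chain at all. Bounding errors below by conditional variances
goes back to Clark and Cameron \cite{CC}. Let $\xi=\sqrt2\,W(h)$, let
$\bar\xi_a(x,x')$ be a Borel version of $\E[\xi\mid a,x,x']$, and put
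\[
\cv=\|\xi-\bar\xi_a(x,x')\| .
\]

\begin{lemma}[Lost Noise]\label{lem:lost}
For every $\varepsilon>0$ there is $\eta>0$ such that, for all $n$, all $h\le\eta$
and every exact single-evaluation integrator for \eqref{over}, the set
\[
\cB=\big\{a:\ \|x'-x-\xi\|\le\eta h^{1/2},\quad
\cv\le\eta h^{1/2}(nh^3)^{1/4}\big\}
\]
has probability less than $\varepsilon$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence with $\eta\to0$, $h\to0$ and
$\PP(a\in\cB)\ge\varepsilon$. We apply Lemma~\ref{lem:key} with $\ell=\sqrt{2h}$,
$g=\xi/\ell$ and $F=1$. Condition (i) holds by the definition of $\cB$. If $A=0$,
then $|x'-x-\ell g|=\ell|g|$, so (ii) follows from (i) and \eqref{smallball}.

Let $\delta=y-x$, $\kappa=\varepsilon/60$ and
\[
S_1=\big\{|\bar\xi_a(x,y)-\delta|\le\kappa\ell\sqrt n,\quad
|\bar\xi_a(x,x)-\delta|\ge2\kappa\ell\sqrt n\big\}.
\]
By Jensen's inequality, $\|\bar\xi_a(x,x')-(x'-x)\|\le\eta h^{1/2}$ on $\cB$. Thus,
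on $\{a\in\cB\}$ and outside an event of probability $o(1)$, the first condition in
$S_1$ holds and $|\delta-\xi|\le\kappa\ell\sqrt n$. The second condition can then
fail only if $|\xi-\bar\xi_a(x,x)|\le3\kappa\ell\sqrt n$. Since $\xi$ is independent
of $(a,x)$, this has probability at most $6\kappa$ by \eqref{smallball}. This proves
(iii).

The lemma gives $\PP(S\cap\tilde S,\ A\ne\tilde A)\ge\frac c2\sqrt n\,\ell^3$. On
this event one step accepts and the other rejects. By the definition of $S_1$,
\[
|\bar\xi_a(x,x')-\bar\xi_{\tilde a}(x,\tilde x')|\ge\kappa\ell\sqrt n .
\]
The two steps use the same $\xi$. By the triangle inequality and equality in law,
\[
\kappa^2\ell^2n\cdot\frac c2\sqrt n\,\ell^3\le
4\,\E\big[\one_{\{a\in\cB\}}|\xi-\bar\xi_a(x,x')|^2\big]\le
4\eta^2\,nh\sqrt{nh^3}.
\]
This is impossible as $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:over}]
\textbf{A) and B)} Apply Lemma~\ref{lem:lost} with $\varepsilon/2$. For large $R$,
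with probability at least $1-\varepsilon$ the potential $U_a$ is $R$-moderate and
$a\notin\cB$. Fix such an $a$.

If $\|x'-x-\xi\|>\eta h^{1/2}$, then $\cE\ge\er\ge\eta h^{1/2}-Ch$ by
Lemma~\ref{lem:sol}(A), and both claims follow for small $h$.

Otherwise $\cv>\eta h^{1/2}(nh^3)^{1/4}\ge\eta h^{5/4}$. The vector
$x'-x+h\nabla U(x)$ is a function of $(x,x')$. By Lemma~\ref{lem:sol}(B) it
approximates $\xi$ within $\er+Ch^{3/2}$. Hence $\cv\le\er+Ch^{3/2}$, which proves
(A).

Let $N=\lfloor1/h\rfloor$. The chain and its inputs can be generated by drawing the
chain first, and then drawing each input independently from its law given
$(X_k,X_{k+1})$. Conditional variances therefore add. By stationarity,
\[
\big\|\sqrt2\,W(Nh)-\E[\sqrt2\,W(Nh)\mid a,X_0,\dots,X_N]\big\|=\sqrt N\,\cv .
\]
On the other hand, by \eqref{over} and Lemma~\ref{lem:sol}(B),
\[
\Big\|\sqrt2\,W(Nh)-\Big(X_N-X_0+h\sum_{k<N}\nabla U(X_k)\Big)\Big\|
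\le(1+\log(Rn))\,\cE+Ch .
\]
The conditional expectation is the best approximation by a function of the chain.
So $\sqrt N\,\cv\le(1+\log(Rn))\cE+Ch$, which proves (B).

\textbf{C)} By \eqref{hidden}, Theorem~\ref{thm:rigid} and
Lemma~\ref{lem:hidden}(C),
\[
\E[A\sigma]=-2\E[AZ]\le\E|\tilde Z|\le1 .
\]
The gap is the infimum of
$\frac12\E[(f(x')-f(x))^2\mid a]/\operatorname{Var}(f\mid a)$. Use the functions
$\sin x_i$, sum over $i$, and apply H\"older's inequality and
Lemma~\ref{lem:hidden}(A):
\[
\mathrm{gap}\cdot\sum_i\operatorname{Var}(\sin x_i\mid a)\le
2\,\E\Big[A\sum_i\sin^2\frac{y_i-x_i}2\Bigm|a\Big]\le
2n^{2/3}\,\E[(A\sigma)^{2/3}\mid a].
\]
The right side has mean at most $2n^{2/3}$. The variances are positive i.i.d.\
variables whose law does not depend on $n$. So with probability at least
$1-\varepsilon/2$, half of them exceed a positive constant depending only on
$\varepsilon$. Markov's inequality for the right side completes the proof of (C).

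Finally, suppose $h^{-3/4}\cE\to0$ on a set of $a$ of positive probability. This
contradicts (B) for any $\varepsilon$ smaller than that probability.
\end{proof}

\begin{remark}\label{rem:mala}
MALA is the Metropolized Verlet step \eqref{verlet} with $\tau=\sqrt{2h}$ and
$w=\xi/\tau$. It rejects with probability at most $\min\{1,|\Delta|\}$. For
$R$-moderate $U$, Lemmas~\ref{lem:sol} and \ref{lem:energy} give
\[
\er^2\le2\|y-Y(h)\|^2+2\|(1-A)(y-x)\|^2\le Ch\min\{1,\sqrt{nh^3}\}.
\]
This matches Theorem~\ref{thm:over}(A).
\end{remark}

\section{Inertial Langevin}\label{sec:inert}

\subsection{The Lower Bound}

We apply Lemma~\ref{lem:key} to a statistic that records whether the new momentum
points along the trial displacement. An accurate step either moves with a velocity
close to its momentum, or stays put while its momentum is small. The statistic is
chosen to be locally constant in both situations. It can then respond to the
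hidden coefficient only through a large change of momentum, or through a small
change during an inaccurate step.

\begin{proof}[Proof of Theorem~\ref{thm:inert}]
\textbf{A)} Put $s=\sqrt n\,h^3$. If the claim fails, there is a sequence along
which the hypothesis on $\er_q,\er_p$ holds and
\begin{equation}\label{contra}
s\to0,\qquad\alpha_q\to0,\qquad\alpha_p(\alpha_q+\alpha_p)=o(s).
\end{equation}
Then $h\to0$ and $\alpha_p\to0$. Let $\cB$ be the set of $a$ for which $U_a$ is
$R$-moderate, $\er_q\le\alpha_qh$ and $\er_p\le\alpha_p$. Fixing a large $R$ and
halving $\varepsilon$, we may assume $\PP(a\in\cB)\ge\varepsilon$.

\emph{Step 1: the statistic.} Let $\psi$ be the odd function equal to $0$ on
$[0,1/3]$, equal to $1$ on $[2/3,\infty)$, and linear in between. Put
\[
d=\frac{y-x}h,\qquad F(x,y,p)=-\psi\Big(\frac{\langle p,d\rangle}{|d|^2}\Big),
\qquad r=\frac{\langle p',d\rangle}{|d|^2},
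\]
with $F=r=0$ if $d=0$. Whether the step is accepted or not, $\Lambda=\psi(r)$.

Take $\ell=h$ and $g=p$. On $\cB$, Lemma~\ref{lem:sol}(C) gives
\[
\|x'-x-hp\|\le(\alpha_q+C\sqrt h)\,h,\qquad\|p'-p\|\le\alpha_p+C\sqrt h .
\]
This proves (i). Together with \eqref{smallball}, it shows that on $\{a\in\cB\}$ the
quantities $1-A$, $|d-p|/|p|$ and $|p'-p|/|p|$ tend to zero in probability. Hence
(ii) holds, and (iii) holds for
$S_1=\{\kappa\sqrt n\le|d|\le\sqrt n/\kappa\}$ with a small fixed $\kappa$.

The function $\psi$ is $3$-Lipschitz, and it is constant within distance $1/3$ of
each of the points $0$ and $1$. Therefore
\[
|\psi(r)-\psi(\tilde r)|\le3|r-\tilde r|\,\one_{\{|r-A|\ge1/6\}}+18|r-\tilde r|^2 .
\]
Let $D^2=\E[\one_{S\cap\tilde S}|r-\tilde r|^2]$. Lemma~\ref{lem:key} and the
Cauchy--Schwarz inequality give
\begin{equation}\label{main}
cs\le3D\,\PP\big(S,\ |r-A|\ge\tfrac16\big)^{1/2}+18D^2 .
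\end{equation}

\emph{Step 2: the probability.} We have $|r-A|\le|p'-Ad|/|d|$ and $Ad=(x'-x)/h$, so
\[
p'-Ad=\big(p'-P(h)\big)+\frac1h\int_0^h\big(P(h)-P(t)\big)\,dt+\frac{Q(h)-x'}h .
\]
On $S$ we have $a\in\cB$ and $|d|\ge\kappa\sqrt n$. Apply Markov's inequality with
second moments to the outer terms, and with Lemma~\ref{lem:sol}(C) to the middle
term. This gives
\begin{equation}\label{layer}
\PP\big(S,\ |r-A|\ge\tfrac16\big)\le C(\alpha_p^2+h^6+\alpha_q^2).
\end{equation}

\emph{Step 3: the two exact solutions.} The solutions for $a$ and $\tilde a$ have
the same initial state and the same noise, and
$U_{\tilde a}-U_a=(\tilde Z-Z)V$. On $S\cap\tilde S$, the quantity
$\Theta=\max_{t\le h}|\tilde P(t)-P(t)|$ therefore satisfies
\[
\Theta\le\big(\gamma h+h^2\log(Rn)\big)\Theta+2M\int_0^h|\nabla V(Q(t))|\,dt .
\]
The coefficient of $\Theta$ on the right tends to zero, since $n\le h^{-6}$. By
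Lemma~\ref{lem:hidden}(B), on $S$,
\[
|\nabla V(Q(t))|\le C|Q(t)-x|\big(|Q(t)-x|+h\sqrt n/\kappa\big).
\]
Stationarity gives $\E|Q(t)-x|^4\le h^4\E|p|^4\le3n^2h^4$. Hence
$\E[\one_{S\cap\tilde S}\Theta^2]\le Cn^2h^6$. On $S\cap\tilde S$ we also have
\[
\kappa\sqrt n\,|r-\tilde r|\le|p'-P(h)|+\Theta+|\tilde P(h)-\tilde p'| .
\]
Since $(\tilde a,x,p,\omega)$ has the law of $(a,x,p,\omega)$, it follows that
$D\le C(\alpha_p+s)$.

Insert this bound and \eqref{layer} into \eqref{main}, and use $h^3\le s$:
\[
cs\le C(\alpha_p+s)(\alpha_q+\alpha_p+s).
\]
By \eqref{contra} the right side is $o(s)$, a contradiction.

\textbf{B)} Let $c_0\le1$ be the constant from (A). Take
$\alpha_q=\frac12c_0\min\{1,n^{1/4}h\}$ and $\alpha_p=h\alpha_q$. Then
$\alpha_p(\alpha_q+\alpha_p)\le2h\alpha_q^2<c_0\sqrt n\,h^3$. By (A),
$\PP(\er\le h\alpha_q)<\varepsilon$.

\textbf{C)} As in the proof of Theorem~\ref{thm:over}, part (B) implies
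$\limsup h^{-2}\er>0$ for almost every $a$. Fix such an $a$ and a subsequence on
which $\er\ge2c_1h^2$. Suppose $\md\le C_1h^{5/2}$. Lemma~\ref{lem:global} with
$k=\lfloor t/h\rfloor$ gives, along the subsequence,
\[
C\cE\ge(c_1\sqrt t-C_1t)\,h^{3/2}\qquad\text{for small }h.
\]
The bracket is positive for a small fixed $t\in(0,1]$.
\end{proof}

\subsection{The Soft-Flip Integrator and its Properties}

In this subsection the potential is fixed. Let $(\bar x,\bar v)$ be the Verlet step
\eqref{verlet} from $(x,v)$, with no rotation and no acceptance test. Put
$\bar p=\hat P(h)+\lambda(\bar v-v)$. Explicitly,
\begin{equation}\label{plain}
\bar x=x+\int_0^h\hat P\,dt-\frac{\tau^2}2\nabla U(x),\qquad
\bar p=\hat P(h)-\frac{\lambda\tau}2\big(\nabla U(x)+\nabla U(\bar x)\big).
\end{equation}
The proof of the next lemma is in \S\ref{sec:routine}.

\begin{lemma}[Local Accuracy of the Unadjusted Step]\label{lem:plain}
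If $U$ is $R$-moderate, then $\|\bar x-Q(h)\|\le Ch^3$ and
$\|\bar p-P(h)\|\le Ch^{5/2}$, with $C=C(R,\gamma)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
The method has the form \eqref{scheme}, and exactness follows from (A).

\textbf{A)} Let $(x,p)\sim\mu$. Each component of $\hat P$ has covariance
$e^{-\gamma|t-t'|}$. So $v$ is standard Gaussian, and its correlation with
$\hat P(h)$ is $\lambda$. Thus $\hat P(h)-\lambda v$ is centred Gaussian with
covariance $(1-\lambda^2)I$, and it is independent of $(x,v,g,\zeta)$. It suffices
to show that $(x',v')\sim\mu$.

After step 2, $(x,w,z,\zeta)$ has density proportional to
\[
\exp\big(-U(x)-\tfrac12|w|^2-\tfrac12|z|^2-\zeta\big)\,\one_{\{\zeta>0\}} .
\]
The map $(x,w)\mapsto(y,-w^*)$ is a volume-preserving involution that reverses the
sign of $\Delta$. Hence $(x,w,\zeta)\mapsto(y,-w^*,\zeta-\Delta)$ maps the set
$\{\zeta>\max(0,\Delta)\}$ onto itself and preserves both volume and the density.
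Extend it by the identity outside this set, and then reverse the sign of $w$. The
result is step 3, which therefore preserves the law above. Step 4 rotates two
independent standard Gaussians by an independent angle. So $(x',v')\sim\mu$.

Now fix any initial state. Given $W$, the new state equals \eqref{plain} for all
sufficiently large $\zeta$. The pair \eqref{plain} is the image of the nondegenerate
Gaussian $(v,\hat P(h))$ under a diffeomorphism of $\R^{2n}$. The transition kernel
thus dominates an everywhere positive density, so the chain is irreducible and
aperiodic. An irreducible aperiodic chain with an invariant probability converges
to it in total variation from almost every state \cite[Theorem~1]{Ti}.

\textbf{B)} Let $\theta=\theta(\zeta)$. Put $\theta^*=\theta(\zeta')$ on acceptance
and $\theta^*=\pi-\theta$ on rejection. Then
\[
v=w\cos\theta-z\sin\theta,\qquad
v'=w\cos\theta^*-z\sin\theta^*+\one_{\{\zeta>\Delta\}}(w^*-w)\cos\theta^* .
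\]
In both cases $|\theta^*-\theta|\le\pi|\Delta|/\rho$. On acceptance this is the
Lipschitz bound for $\theta(\cdot)$. On rejection it holds because
$\pi-2\theta\le\pi\zeta/\rho$ and $\zeta\le\Delta$.

If $\zeta>\rho+|\Delta|$, then both angles vanish, the step is accepted, and
$(x',v')=(\bar x,\bar v)$. With $\Omega=\{\zeta\le\rho+|\Delta|\}$, we conclude that
\begin{align*}
|x'-\bar x|&\le\one_\Omega\big(|y-x|+|\bar x-x|\big),\\
|v'-\bar v|&\le\one_\Omega\Big(\frac{\pi|\Delta|}\rho(|w|+|z|)+|w^*-w|
+|\bar v-v|\Big).
\end{align*}

Condition on $\zeta=t$, and write $\|\cdot\|_t$ for the conditional norm. Both
$(x,w)$ and $(x,v)$ still have law $\mu$, and $z$ is standard Gaussian. Since
$s\le\rho$, Lemma~\ref{lem:energy} with $k=8$ gives
$\PP(\Omega\mid\zeta=t)\le C(1+t/\rho)^{-8}$. By Lemmas~\ref{lem:sol}(A) and
\ref{lem:energy}, the two brackets have conditional $L^4$ norms at most
$C\sqrt n\,h$ and $C\sqrt n\,(h+s/\rho)$. H\"older's inequality yields
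\[
\|x'-\bar x\|_t\le\frac{Ch}{(1+t/\rho)^2},\qquad
\|p'-\bar p\|_t\le\|v'-\bar v\|_t\le\frac{C(h+s/\rho)}{(1+t/\rho)^2}.
\]
Integrating the squares against $e^{-t}dt$ gives
\[
\|x'-\bar x\|\le C\sqrt\rho\,h,\qquad\|p'-\bar p\|\le C\sqrt\rho\,(h+s/\rho).
\]
By Minkowski's and Jensen's inequalities, the conditional mean of
$(x'-\bar x,p'-\bar p)$ given $(x,p)$ has norm at most
\[
\int_0^\infty\big(\|x'-\bar x\|_t+\|p'-\bar p\|_t\big)e^{-t}dt\le C(\rho h+s).
\]
Add the errors in Lemma~\ref{lem:plain}, and note that $h^{5/2}\le\sqrt\rho\,h$.
This proves (B).

\textbf{C)} For fixed $n$, Lemmas~\ref{lem:sol}(A), \ref{lem:energy} and
\ref{lem:plain} hold without separability; see the end of \S\ref{sec:routine}. The
proof of (B) then gives $\er=O(h^2)$ and $\md=O(h^{5/2})$. Lemma~\ref{lem:global}
gives $\cE=O(h^{3/2})$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Two facts produce both barriers. The forces at two points a distance $\ell$ apart
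determine the energy difference only up to order $\ell^3$. An integrator that is
exact for all potentials must respond to this remainder, by \eqref{response}.

In overdamped dynamics $\ell$ is of order $\sqrt h$, and the only possible response
is to change the decision to accept. This loses an increment of variance $h$ with
probability $h^{3/2}$, and the order is $3/4$. In inertial dynamics $\ell$ is of
order $h$, and probability mass $h^3$ must be moved from one momentum to its
opposite. MAGLA moves it in a single jump. The soft flip moves a larger mass $\rho$
over the shorter distance $h^3/\rho$, and pays with position errors of size $h$ on
that mass. The two errors balance at $\rho=h^2$, and the order is $3/2$.

The scope of these results is fixed by Definition~\ref{def}. The lower bounds use
exactness for all of $\cU$ at one step size, so they do not cover methods that are
exact only under a prescribed bound on the force. They also do not cover methods
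with additional state, or with a second new evaluation point in each step. For
inertial dynamics we have not excluded a global error $o(h^{3/2})$ that arises
from cancellation of local errors whose mean deviation is not $O(h^{5/2})$.
Finally, the soft-flip integrator preserves $\mu$ for nonglobally Lipschitz forces,
but its order is proved here only for bounded second and third derivatives.

\section{Proof of Lemmas \ref{lem:sol}, \ref{lem:energy}, \ref{lem:global} and
\ref{lem:plain}}\label{sec:routine}

The potential is fixed in this section. For a separable potential we work in one
coordinate and drop the index $i$. The symbol $O(h^r)$ denotes a variable whose
$L^k$ norm, for each $k$, is at most $h^r$ times a polynomial in $K_i$. For an
$R$-moderate potential, the average over $i$ of such a polynomial is bounded
independently of $n$. Jensen's inequality then turns coordinatewise bounds into the
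stated ones.

\paragraph{Proof of Lemma~\ref{lem:sol}.}

\textbf{A)} Integration by parts gives
$\E(u')^{2k}=(2k-1)\E[(u')^{2k-2}u'']$. By induction, $u'(x)=O(1)$.

\textbf{B)} One coordinate of the difference equals
\[
\int_0^{kh}\big(h\lceil t/h\rceil-t\big)\,du'(Y(t)),\qquad
du'(Y)=(u'''-u'u'')(Y)\,dt+\sqrt2\,u''(Y)\,dW .
\]
The weight lies in $[0,h]$. By stationarity and It\^o's isometry, the drift and
martingale parts have $L^2$ norms of order $h\cdot kh$ and $h\sqrt{kh}$.

\textbf{C)} The increment of $P$ is the sum of a drift term $O(h)$ and a Brownian
term $O(h^{1/2})$. \qed

\paragraph{Proof of Lemma~\ref{lem:energy}.}

The argument is the standard one of \cite{Be}. The error is a sum of independent
terms $\Delta_i$. With $\delta=y-x=O(\tau)$ in the $i$th coordinate,
\[
\Delta_i=u(y)-u(x)-\frac\delta2\big(u'(x)+u'(y)\big)
+\frac{\tau^2}8\big(u'(y)^2-u'(x)^2\big)=O(\tau^3),
\]
by the error bound for the trapezoidal rule. The involution $(x,w)\mapsto(y,-w^*)$
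gives $\E f(\Delta_i)=\E[e^{-\Delta_i}f(-\Delta_i)]$ for $f\ge0$. Hence
\[
0\le\E\Delta_i=\E\big[\Delta_i(1-e^{-\Delta_i})\one_{\{\Delta_i>0\}}\big]
\le\E\Delta_i^2 .
\]
So $0\le\E\Delta\le Cn\tau^6\le C\sqrt n\,\tau^3$. By the Marcinkiewicz--Zygmund and
Minkowski inequalities, the $L^k$ norm of $\Delta-\E\Delta$ is at most
$C_k\big(\sum_i(\E|\Delta_i|^k)^{2/k}\big)^{1/2}\le C\sqrt n\,\tau^3$. \qed

\paragraph{Proof of Lemma~\ref{lem:global}.}

Let $D_k=X_k-Y(kh)$. Let $\epsilon_k$ be the difference between $X_{k+1}$ and the
solution at time $(k+1)h$ started from $X_k$ at time $kh$. The noise is additive and
the drift is Lipschitz, so $|D_{k+1}-D_k-\epsilon_k|\le Ch|D_k|$. Therefore
\[
\Big\|D_k-\sum_{j<k}\epsilon_j\Big\|\le Ch\sum_{j<k}\|D_j\| .
\]
By Gronwall's inequality, $\cE$ is comparable to
$\max_{kh\le1}\|\sum_{j<k}\epsilon_j\|$. By stationarity, $\sum_{j<k}\epsilon_j$ is a
martingale of norm $\sqrt{k(\er^2-\md^2)}$ plus a sum of conditional means of norm
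at most $k\md$. Both bounds follow. \qed

\paragraph{Proof of Lemma~\ref{lem:plain}.}

Variation of constants gives
\begin{align*}
Q(h)&=x+\int_0^h\hat P\,dt-\int_0^h\frac{1-e^{-\gamma(h-t)}}\gamma\,u'(Q(t))\,dt,\\
P(h)&=\hat P(h)-\int_0^he^{-\gamma(h-t)}u'(Q(t))\,dt .
\end{align*}
The two weights have integrals $\tau^2/2$ and $\lambda\tau$. Since
$u'(Q(t))=u'(x)+O(h)$, comparison with \eqref{plain} gives $\bar x-Q(h)=O(h^3)$.

Next, $Q(t)=x+tp+O(h^{3/2})$, so
\[
u'(Q(t))=u'(x)+t\,u''(x)p+O(h^{3/2}),\qquad
u'(\bar x)=u'(x)+h\,u''(x)p+O(h^{3/2}).
\]
Together with $\int_0^he^{-\gamma(h-t)}t\,dt=\lambda\tau h/2+O(h^3)$, this gives
$\bar p-P(h)=O(h^{5/2})$. \qed

\medskip
Under the assumptions of Theorem~\ref{thm:soft}(C), $\nabla U$ grows at most
linearly, so it has finite moments of all orders under $\mu$. The expansion
$\Delta=O(\tau^3)$ and the proof of Lemma~\ref{lem:plain} then apply to the whole
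vector at once, with constants depending on $U$ and $n$.

\begin{thebibliography}{99}\small

\bibitem{Be} A. Beskos, N. Pillai, G. Roberts, J. M. Sanz-Serna and A. Stuart,
\emph{Optimal tuning of the hybrid Monte Carlo algorithm}, Bernoulli 19 (2013).

\bibitem{BV} N. Bou-Rabee and E. Vanden-Eijnden, \emph{Pathwise accuracy and
ergodicity of Metropolized integrators for SDEs}, Comm. Pure Appl. Math. 63
(2010), 655--696; arXiv:0905.4218.

\bibitem{CS} C. M. Campos and J. M. Sanz-Serna, \emph{Extra chance generalized
hybrid Monte Carlo}, J. Comput. Phys. 281 (2015).

\bibitem{CCRZ} F. Chen, S. Chewi, A. Rakhlin and M. S. Zhang, \emph{Exact
simulation of diffusions and improved algorithms for log-concave sampling},
arXiv:2608.05022.

\bibitem{Ch} S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic and P. Rigollet,
\emph{Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm},
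arXiv:2012.12810.

\bibitem{CC} J. M. C. Clark and R. J. Cameron, \emph{The maximum rate of
convergence of discrete approximations for stochastic differential equations},
Lecture Notes in Control and Information Sciences 25, Springer, 1980.

\bibitem{DRVZ} A. Durmus, G. O. Roberts, G. Vilmart and K. C. Zygalakis,
\emph{Fast Langevin based algorithm for MCMC in high dimensions},
arXiv:1507.02166.

\bibitem{FS} M. Fathi and G. Stoltz, \emph{Improving dynamical properties of
metropolized discretizations of overdamped Langevin dynamics}, arXiv:1505.04905.

\bibitem{Ho} A. M. Horowitz, \emph{A generalized guided Monte Carlo algorithm},
Phys. Lett. B 268 (1991), 247--252.

\bibitem{LST} Y. T. Lee, R. Shen and K. Tian, \emph{Lower bounds on Metropolized
sampling methods for well-conditioned distributions}, arXiv:2106.05480.

\bibitem{MT} G. N. Milstein and M. V. Tretyakov, \emph{Stochastic Numerics for
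Mathematical Physics}, Springer, 2004.

\bibitem{Ne} R. M. Neal, \emph{Non-reversibly updating a uniform $[0,1]$ value for
Metropolis accept/reject decisions}, arXiv:2001.11950.

\bibitem{NDL} A. Nishimura, D. B. Dunson and J. Lu, \emph{Discontinuous Hamiltonian
Monte Carlo for discrete parameters and discontinuous likelihoods}, Biometrika 107
(2020).

\bibitem{Ri} K. Ritter, \emph{Average-Case Analysis of Numerical Problems}, Lecture
Notes in Mathematics 1733, Springer, 2000.

\bibitem{RR} G. O. Roberts and J. S. Rosenthal, \emph{Optimal scaling of discrete
approximations to Langevin diffusions}, J. Roy. Statist. Soc. B 60 (1998).

\bibitem{SZ} J. M. Sanz-Serna and K. C. Zygalakis, \emph{Wasserstein distance
estimates for the distributions of numerical approximations to ergodic stochastic
differential equations}, J. Mach. Learn. Res. 22 (2021).

\bibitem{So} J. Sohl-Dickstein, \emph{Hamiltonian Monte Carlo with reduced momentum
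flips}, arXiv:1205.1939.

\bibitem{Ti} L. Tierney, \emph{Markov chains for exploring posterior
distributions}, Ann. Statist. 22 (1994).

\bibitem{Tu} P. F. Tupper, \emph{A non-existence result for Hamiltonian
integrators}, arXiv:math/0607641.

\bibitem{VLZ} J. Vogrinc, S. Livingstone and G. Zanella, \emph{Optimal design of the
Barker proposal and other locally balanced Metropolis--Hastings algorithms},
Biometrika 110 (2023).

\end{thebibliography}

\end{document}
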